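\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Why Does Clean Sensing Split Its Budget by Square Roots?\\
A Short Proof by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Lai and Khajehnejad found the smallest Cram\'er-Rao bound that a large
budget can buy from heterogeneous data sources, when the quality of each sample
depends on its cost. Their proof passes through three auxiliary optimization
problems and two systems of Karush-Kuhn-Tucker conditions. In this paper, we
prove their theorem by completing one square and rounding once. The square is a
variant of a classical identity from stratified sampling. It gives the lower
bound, and it also shows that every nearly optimal strategy divides the budget
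in nearly the same way. We recover the finite-budget bounds of the original
proof, cover the case in which the best cost per sample is zero, and restore
absolute values missing from the original statement.
\end{abstract}

Keywords: clean sensing, Cram\'er-Rao bound, Fisher information, Neyman
allocation, heterogeneous data.

\section{Introduction}

The quality of a measurement is often a matter of choice. A sensor can integrate
for longer, and a pollster can replace a phone call by an interview, but every
improved sample leaves less money for the others. When the quantity of interest
depends on several data sources, one has to ask: ``How much should be spent on
each source, and how much on each sample?''

Xu, Lai and Khajehnejad \cite{XLK}, motivated by the polling errors in the 2016
United States presidential election, named this problem clean sensing. Their main
theorem \cite[Theorem 5.1]{XLK} solves it for large budgets when each source
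observes its own coordinate of the parameter. Each source has a lowest price per
unit of Fisher information, and its samples should be bought at that price. Its
share of the budget should be proportional to the square root of the price,
multiplied by the sensitivity of the target to its coordinate.

In this paper, we give a short and self-contained proof of that theorem. We write
the excess of the Cram\'er-Rao bound over its claimed optimum as a multiple of
the money wasted plus a sum of squares. This identity holds for every strategy,
so there is no relaxed problem to set up or solve. An explicit strategy supplies
the matching upper bound.

Section \ref{sec:problem} fixes the model, and Section \ref{sec:related} compares
our argument with earlier ones. Section \ref{sec:main} contains the theorem and
its entire proof. Section \ref{sec:special}, which the proof does not use,
discusses individual sample costs and some special cases.

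\section{Problem Formulation}
\label{sec:problem}

We estimate a scalar function $T(\theta)$ of $\theta=(\theta_1,\dots,\theta_K)$
from independent samples drawn from $K$ data sources. Fix $\theta$ and put
$a_k=|\partial T(\theta)/\partial\theta_k|$. We assume that some $a_k$ is
nonzero, since otherwise the Cram\'er-Rao bound vanishes. A sample of cost
$c\geq0$ from source $k$ carries Fisher information $F_k(c)\in[0,\infty)$ about
$\theta_k$, and none about the other coordinates.

A \emph{strategy} takes $m_k$ samples from source $k$, at costs
$c_1^k,\dots,c_{m_k}^k\geq0$. The money spent on this source and the information
obtained from it are
$$C_k=\sum_{i=1}^{m_k}c_i^k,\qquad J_k=\sum_{i=1}^{m_k}F_k(c_i^k).$$
The strategy is \emph{feasible} for the budget $C$ if $\sum_kC_k\leq C$ and the
Fisher information matrix $\operatorname{diag}(J_1,\dots,J_K)$ is invertible. Its
Cram\'er-Rao bound for unbiased estimators of $T(\theta)$ is then
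$$V=\sum_{k=1}^K\frac{a_k^2}{J_k}.$$
(One may also allow coordinates with $a_k=J_k=0$, omitting every term that has
such a $J_k$ in its denominator. Nothing below changes.) Let $V^*(C)$ be the
infimum of $V$ over feasible strategies. A family of feasible strategies, one for
each large $C$, is \emph{asymptotically optimal} if $V/V^*(C)\to1$ as
$C\to\infty$.

We work under the hypotheses of \cite{XLK}: each $F_k$ is non-decreasing, and the
ratio $c/F_k(c)$ is defined for $c\geq0$ and attains a finite minimum $p_k$ at
some $c_k^{**}\geq0$. We read the ratio as $+\infty$ if $F_k(c)=0<c$, and as its
right limit at $c=0$. If $F_k(0)>0$, this limit is $0$ by monotonicity, in
agreement with the literal value, and so $p_k=0$. Thus in all cases
\begin{equation}
p_kF_k(c)\leq c\qquad\text{for every }c\geq0.
\label{eq:price}
\end{equation}

\section{Related Works}
\label{sec:related}

The only earlier proof of the theorem that we know is the one in \cite{XLK}. It
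starts from (\ref{eq:price}), as ours does, and bounds from both sides the
information obtainable from each source. It then encloses $V^*(C)$ by means of
three auxiliary optimization problems, two of which are solved in appendices
through their Karush-Kuhn-Tucker conditions. Our proof differs in three ways:
1) it reaches the same two bounds on $V^*(C)$ with no auxiliary problem and no
optimality conditions; 2) it determines the budget split of every asymptotically
optimal family, where \cite{XLK} exhibits one such family; 3) it covers
$c_k^{**}=0$, which the statement in \cite{XLK} permits although the proof there
divides by $c_k^{**}$.

When each source offers samples of a single cost and quality, the square-root
rule is the optimum allocation of stratified sampling, associated with Neyman
\cite{Neyman}. The shortest derivation of it that we know is Stuart's
\cite{Stuart}, by the Cauchy-Schwarz inequality. Together with (\ref{eq:price}),
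that argument would give our lower bound as quickly as we do, and completing a
square is a standard proof of that inequality. Its equality case, however,
describes only strategies that meet the bound exactly, and with integer sample
sizes there may be none. To describe the optimal strategies one would need a
further stability argument. By keeping the square, we get both conclusions from
one line.

The idea of keeping the square is also classical. Cochran
\cite[Section 5A.1]{Cochran} writes the loss from a non-optimal allocation as a
weighted sum of squares, and Mohri et al.\ \cite[Section 4]{Mohri} express the
analogous loss, for fixed unequal costs, as a $\chi^2$-divergence. Our identity
(\ref{eq:square}) is a variant of these formulas. It is written in terms of
information rather than sample sizes, and it has one extra term, which accounts
for the free choice of every sample's cost. Shrinking the total slightly and then
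rounding up is a standard device in experimental design; see Pukelsheim and
Rieder \cite{PR}. We claim no novelty for these tools, only for the resulting
proof, which invokes none of the cited results.

\section{Optimal Sensing Strategy by Completing One Square}
\label{sec:main}

The following theorem contains \cite[Theorem 5.1]{XLK}. The formulas there have
$\partial T/\partial\theta_k$ in place of $a_k$. They agree with ours when the
derivatives are nonnegative, and can fail otherwise (Special Case a below). As in
the proof in \cite{XLK}, the formulas for budgets and sample sizes hold up to
$o(C)$.

\begin{theorem}
\label{thm:main}
Under the hypotheses of Section \ref{sec:problem}, let
$$S=\sum_{k=1}^Ka_k\sqrt{p_k},\qquad B=\sum_{k=1}^Kc_k^{**}.$$
Then, for every $C>B$,
\begin{equation}
\frac{S^2}{C}\leq V^*(C)\leq\frac{S^2}{C-B}.
\label{eq:value}
\end{equation}
Suppose further that $S>0$, and put $C_k^*=Ca_k\sqrt{p_k}/S$.
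\begin{enumerate}
\item Every feasible strategy with $V\leq(1+\delta)S^2/C$ satisfies
$|C_k-C_k^*|\leq(\delta+\sqrt\delta)\,C$ for all $k$. Hence every asymptotically
optimal family has $C_k=C_k^*+o(C)$.
\item There is an asymptotically optimal family in which all samples from source
$k$ have a common cost $c_k$, and $m_k=(C_k^*+o(C))/c_k$. Here $c_k=c_k^{**}$ if
$c_k^{**}>0$, and $c_k\to0$ if $c_k^{**}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The square.} For a feasible strategy, define the wasted money
\begin{equation}
W=C-\sum_kp_kJ_k
=\Big(C-\sum_kC_k\Big)+\sum_{k,i}\big(c_i^k-p_kF_k(c_i^k)\big).
\label{eq:waste}
\end{equation}
Every bracket is nonnegative, by feasibility and (\ref{eq:price}), so
$0\leq C_k-p_kJ_k\leq W$. With $\lambda=S/C$,
\begin{equation}
\boxed{\;V-\frac{S^2}{C}
=\lambda^2W+\sum_{k=1}^K\frac{(a_k-\lambda\sqrt{p_k}\,J_k)^2}{J_k}\;}
\label{eq:square}
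\end{equation}
because the sum expands to $V-2\lambda S+\lambda^2(C-W)$. All terms on the right
are nonnegative, which proves the lower bound in (\ref{eq:value}).

In part 1, each of these terms is at most $\delta S^2/C=\lambda^2\delta C$.
Therefore $W\leq\delta C$ and
$$(C_k^*-p_kJ_k)^2=\frac{p_k}{\lambda^2}\,(a_k-\lambda\sqrt{p_k}\,J_k)^2
\leq p_kJ_k\,\delta C\leq\delta C^2.$$
So $p_kJ_k$ is within $\delta C$ of $C_k$ and within $\sqrt\delta\,C$ of $C_k^*$,
which proves the inequality in part 1.

\emph{The rounding.} Suppose first that every $c_k^{**}$ is positive, so that
every $p_k$ and $S$ are positive. Put $t=(C-B)/S$, and take from source $k$
\begin{equation}
m_k=1+\big\lfloor t\,a_k\sqrt{p_k}/c_k^{**}\big\rfloor
\label{eq:round}
\end{equation}
samples of cost $c_k^{**}$. Then
$t\,a_k\sqrt{p_k}<C_k\leq t\,a_k\sqrt{p_k}+c_k^{**}$ and $J_k=C_k/p_k>0$. Hence
$$\sum_kC_k\leq tS+B=C,\qquad
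V=\sum_k\frac{a_k^2p_k}{C_k}\leq\frac St=\frac{S^2}{C-B}.$$

This calculation used only $p_k=c_k^{**}/F_k(c_k^{**})$, and not minimality. So
for each $k$ with $c_k^{**}=0$ we may run it with
$(\epsilon,\epsilon/F_k(\epsilon))$ in place of $(c_k^{**},p_k)$, for small
$\epsilon>0$. The modified values of $S$ and $B$ tend to the true ones as
$\epsilon\to0$. Letting $\epsilon\to0$ with $C$ fixed gives the upper bound in
(\ref{eq:value}) in general.

Finally, let $S>0$. By (\ref{eq:value}), asymptotic optimality means $CV\to S^2$,
so the second assertion of part 1 follows by letting $\delta\to0$. Our
construction, with $\epsilon=1/C$ where needed, has $CV\to S^2$. Thus
$m_kc_k=C_k=C_k^*+o(C)$, which proves part 2.
\end{proof}

Identity (\ref{eq:square}) shows that a strategy can lose accuracy in exactly two
ways. It can waste money, by leaving it unspent or by paying too much for
information. Or it can buy information in the wrong proportions, which the
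squares measure. For $S>0$, an exactly optimal strategy satisfies part 1 with
$\delta=B/(C-B)$, so it has $W=O(1)$ and $C_k=C_k^*+O(\sqrt C)$. When all
$c_k^{**}$ are positive, the explicit strategy (\ref{eq:round}) has
$m_k=C_k^*/c_k^{**}+O(1)$, since $t\,a_k\sqrt{p_k}=(1-B/C)C_k^*$.

\section{Individual Sample Costs and Special Cases}
\label{sec:special}

\subsection{When the Sample Costs Are Forced}

Part 2 of Theorem \ref{thm:main}, like the proof in \cite{XLK}, asserts that
buying samples at cost $c_k^{**}$ is asymptotically optimal. The bound on $W$
also shows when there is essentially no other choice.

\begin{corollary}
\label{cor:costs}
Let $S>0$ and $c_k^{**}>0$. Suppose that, for every $\eta>0$, the infimum
$q_\eta$ of $c/F_k(c)$ over $|c-c_k^{**}|>\eta$ exceeds $p_k$. Fix
$0<\eta<c_k^{**}$. In every asymptotically optimal family, the number $N_\eta$ of
samples from source $k$ with cost within $\eta$ of $c_k^{**}$ is
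$C_k^*/c_k^{**}+o(C)$, and the other samples from this source cost $o(C)$ in
total.
\end{corollary}

\begin{proof}
Each of the other samples contributes at least the fraction $1-p_k/q_\eta$ of its
cost to (\ref{eq:waste}), and $W=o(C)$. This proves the second claim, for every
$\eta$. Now let $0<\eta'<\eta$. By that claim and part 1 of the theorem, the
samples counted by $N_{\eta'}$ have total cost $C_k^*+o(C)$, and this total lies
between $(c_k^{**}-\eta')N_{\eta'}$ and $(c_k^{**}+\eta')N_{\eta'}$. Also
$N_\eta-N_{\eta'}=o(C)$, because the samples in this difference cost at least
$c_k^{**}-\eta$ each and $o(C)$ together. Divide by $C$, let $C\to\infty$, and
then let $\eta'\to0$.
\end{proof}

\subsection{Special Cases}

\noindent\textbf{Special Case a) Gaussian samples.}
Let $K=2$ and $T(\theta)=\theta_1-\theta_2$, and let a sample of cost $c>0$ from
source $k$ be $N(\theta_k,1/c)$, with free samples uninformative. Then $F_k(c)=c$
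and $p_k=1$, so $V=1/C_1+1/C_2$ and $V^*(C)=4/C$. The formula with signed
derivatives would give $0$, so the absolute values are necessary. Moreover, all
ways of dividing $C_k$ among samples are equally good. The hypotheses of Theorem
\ref{thm:main} alone therefore cannot force the individual costs or the sample
sizes.

\medskip
\noindent\textbf{Special Case b) Leftover money.}
Let $K=1$, with $F_1(c)=c/2$ for $c<1$ and $F_1(c)=1$ for $c\geq1$. Corollary
\ref{cor:costs} applies with $c_1^{**}=1$. Take $C=n+\frac12$ for a positive
integer $n$. A strategy with $j\leq n$ samples of cost at least $1$ has
$J_1\leq j+(C-j)/2\leq n+\frac14$. Equality holds exactly when it buys $n$
samples of cost $1$ and divides the remaining $\frac12$ among any number of
cheaper ones. So the exceptional samples in the corollary occur even in exactly
optimal strategies.

\medskip
\noindent\textbf{Special Case c) Opinion polling.}
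Let $T(\theta)=\sum_k\alpha_k\theta_k$, where $\alpha_k$ is the population share
of group $k$ and $\theta_k$ is a candidate's support in that group. Let $F_k(c)$
be the Fisher information of one possibly distorted response obtained at cost
$c$. Theorem \ref{thm:main} with $a_k=\alpha_k$ gives the polling strategy of
\cite[Theorem 7.2]{XLK}.

\end{document}
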